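# How Far to Flip: Tight Locality Gaps for Partitioning Problems with Few Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-flip local search, a partition of $n$ items into $b$ bins is improved by reassigning at most $k$ items at a time. Grüttemeier, Morawietz, and Sommer showed that such a step can be found efficiently when the items fall into a small number $\tau$ of types. We ask how good the solution is when the search stops.

For Vector Bin Packing, the application behind their framework, we determine the answer up to a constant factor for all $\tau,b\ge2$ and all $k$. If every vector has $\ell_1$-norm at most $q$, the worst local optimum exceeds the minimum overload by $\Theta(\min\{1,\tau\cdot\min\{b,\tau\}/k\})\cdot qn$. With many bins, a radius of $\Theta(\tau^2/\varepsilon)$ is therefore necessary and sufficient for a small error $\varepsilon qn$. For Multi Knapsack with values in $[1,\Delta]$, a $(1-\varepsilon)$-approximation requires radius $\Theta(\Delta\tau/\varepsilon)$, which is only linear in $\tau$. Both upper bounds come from one exchange lemma, which also applies to Nash Social Welfare and to all convex Lipschitz bin evaluations.

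The quadratic lower bound persists for 0/1 vectors with equal capacities, and also for 0/1 vectors with a constant number of ones. For Max Cut, Cluster Editing, and Vertex Cover, no radius depending only on $\tau$ and $\varepsilon$ suffices.

## 1 Introduction

A local search heuristic changes a solution in small steps until no step helps. Its user has to decide how large a step may be. Larger steps take longer to find, but they rule out more of the poor local optima. Parameterized local search [2] studies the first half of this trade-off.

For partitioning problems, a natural step reassigns up to $k$ items. Grüttemeier, Morawietz, and Sommer [7] group interchangeable items into $\tau$ *types* and find an improving step in $\tau^k2^{O(k)}|I|^{O(1)}$ time and in $k^{O(\tau)}|I|^{O(1)}$ time. Their motivating example is Vector Bin Packing in production planning. There, orders are 0/1 vectors with few ones, bins are days with equal capacities, and the total overload is to be minimized. They do not study the quality of the resulting local optima. This leads to our question:

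> Do few types also make local optima good? If so, how large must $k$ be in terms of $\tau$?

Solution quality as a function of the radius has been studied in other settings. Local search gives approximation schemes for clustering in minor-free and low-dimensional Euclidean metrics [1]. Gałązka and Wdowicka [4] determine the exact locality gap of matchable semi-matchings at every radius. On the negative side, Sviridenko and Ward [14] construct poor set packings that resist all exchanges of a small linear size. Garg et al. [5] observe that no fixed radius gives a constant factor for Nash Social Welfare. None of these bounds involves types.

Two other lines of work come closer. First, economists have asked when trades within small groups lead to optimal or nearly optimal allocations [6, 10]. They limit the number of traders, which corresponds to the number of bins touched. They do not limit the amount traded, which is what $k$ counts. Second, Vector Bin Packing with bounded entries is a separable convex $n$-fold integer program. By the theory of Graver bases [12], some radius depending only on $\tau$ and the largest entry makes every local optimum global. Graver elements of $n$-fold programs can be exponentially long, however [8]. To our knowledge, no guarantee was known for a radius polynomial in $\tau$.

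**Our Contributions.** Throughout, let $\beta:=\min\{b,\tau+1\}$. Table 1 summarizes the results.

In the first part (Section 3), we extract from the difference of two solutions a short, almost integral exchange that carries a proportional share of the gain. If every bin is evaluated by a convex Lipschitz function of $r$ linear forms, the error of a local optimum is then $O(r\beta/k)$ times the Lipschitz constant per item.

In the second part (Section 4), we apply this to three problems from [7]. These are guarantees for *every* local optimum. Approximation schemes for few types can also be obtained by other methods, for example for Nash Social Welfare [11].

In the third part (Section 5), we prove unconditional lower bounds, which are tight for Multi Knapsack and Vector Bin Packing. The main difficulty is the case of 0/1 vectors and equal capacities. There, no bin can be reserved for particular items, and convexity rewards mixing the contents of bins. We use an error-correcting code to make every mixture expensive.

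| Problem | Assumption | Loss of the worst local optimum | Results |
|---|---|---|---|
| Vector Bin Packing | $\ell_1$-norms at most $q$ | $\Theta(\min\{1,\tau\beta/k\})\cdot qn$ | 4.1, 5.4, 5.5, 5.8 |
| Multi Knapsack | values in $[1,\Delta]$ | $\Theta(\min\{1,\Delta\beta/k\})\cdot\mathrm{OPT}$ | 4.2, 5.2 |
| Nash Social Welfare | utilities in $[1,\Delta]$ | factor at most $e^\varepsilon$ per agent if $k\ge32\Delta^3\beta/\varepsilon^2$ | 4.3 |
| Max Cut, Cluster Editing, Vertex Cover | $\tau\le4$ | does not vanish as $k$ grows | 5.1 |

*Table 1: The quality of local optima at radius $k$.*

## 2 Preliminaries

We use the setting of [7], and $[1,b]$ denotes $\{1,\dots,b\}$ when used as an index set. A *partition* of a set $X$ of $n$ items is a map $f\colon X\to[1,b]$. The *flip distance* $d_{\rm flip}(f,f')$ counts the items on which $f$ and $f'$ differ. An *individual bin evaluation* (IBE) is a tuple of functions $\varphi_1,\dots,\varphi_b$ on the subsets of $X$, and $\mathrm{val}(f):=\sum_i\varphi_i(f^{-1}(i))$. The items are divided into types $X_1,\dots,X_\tau$ such that each $\varphi_i(A)$ depends only on the *type vector* $(|A\cap X_j|)_j$.

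For $k\ge1$, a feasible partition is *$k$-optimal* if no feasible partition within flip distance $k$ is strictly better. The optimal value is denoted by $\mathrm{OPT}$.

A *distribution* is a nonnegative real $b\times\tau$ matrix whose $j$th column sums to $|X_j|$. We write $z_i$ for the $i$th row of $z$, and $\|z\|$ for the sum of the absolute values of all entries. The type vectors of the bins of $f$ form an integral distribution $x(f)$.

**Observation 2.1.** *We have $\|x(f)-x(f')\|\le2\,d_{\rm flip}(f,f')$. Conversely, every integral distribution $y$ equals $x(f')$ for some $f'$ with $d_{\rm flip}(f,f')=\|y-x(f)\|/2$.*

Indeed, one flip changes two entries by one each. For the converse, move the items of each type from bins with a surplus to bins with a deficit.

Our lower bounds use expanders. Let $\mathcal T:=\{2\}\cup\{4,9,16,\dots\}$. For every real $s\ge2$, the largest $t\in\mathcal T$ with $t\le s$ satisfies $t\ge s/3$.

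**Lemma 2.2** (Gabber and Galil [3]). *For every $t\in\mathcal T$ there are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_4$ of $[1,t]$ without a common fixed point such that $\Gamma(A):=\bigcup_g\pi_g(A)$ satisfies $|\Gamma(A)\setminus A|\ge|A|/30$ whenever $|A|\le t/2$.*

For $t=m^2$, the permutations map $(x,y)\in\mathbb Z_m^2$ to $(x,y)$, $(x,x+y)$, $(x,x+y+1)$, $(x+y,y)$, and $(x+y+1,y)$. The bound proved in [3] is $|\Gamma(A)|\ge\bigl(1+\frac{2-\sqrt3}{4}(1-|A|/t)\bigr)|A|$, and $(2-\sqrt3)/8>1/30$. For $t=2$, let $\pi_1,\dots,\pi_4$ be the transposition.

## 3 A General Guarantee for Locally Optimal Partitions

### 3.1 Convex Bin Evaluations

**Definition 3.1.** Let $r\ge1$. An IBE is *$(r,L)$-convex* if every $\varphi_i$, viewed as a function of the type vector, extends to a convex function $g_i\colon\mathbb R^\tau\to\mathbb R$ such that

- $|g_i(u)-g_i(u')|\le L\|u-u'\|$ for all $u,u'$, and
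- $g_i(u)$ depends only on $A_iu$, for some matrix $A_i$ of rank at most $r$.

The second condition always holds with $r=\tau$.

**Theorem 3.2.** *Let $f$ be $k$-optimal for minimizing an $(r,L)$-convex IBE. Then every partition $f^*$ satisfies*
$$\mathrm{val}(f)\le\mathrm{val}(f^*)+\frac{4r\beta}{k}\cdot L\cdot d_{\rm flip}(f,f^*).$$

### 3.2 Short Exchanges That Are Almost Integral

One would like to move every bin a small fraction of the way from $f$ to $f^*$. Rounding such a move would cause an error in every bin. Instead, we let all but $\beta$ bins move either completely or not at all, as in the Shapley–Folkman lemma [13]. We then remove most fractional entries from the remaining bins, using the counting argument of Lenstra, Shmoys, and Tardos [9].

**Lemma 3.3.** *Let $f,f^*$ be partitions with $D:=d_{\rm flip}(f,f^*)\ge k$, and let $x:=x(f)$ and $x^*:=x(f^*)$. For each $i\in[1,b]$, let $c_i\in\mathbb R$, and let $A_i$ be a matrix with $\tau$ columns and rank at most $r$. Then there are reals $0\le\lambda_i\le1$ and a distribution $z$ such that*

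a) $\sum_i\lambda_ic_i\ge\frac k{2D}\sum_ic_i$,

b) $A_iz_i=A_i\bigl((1-\lambda_i)x_i+\lambda_ix_i^*\bigr)$ *for all* $i$,

c) $\|z-x\|\le k$, *and*

d) *at most $2r\beta$ entries of $z$ are fractional.*

*Proof.* Let $\delta:=x^*-x$ and $\rho:=k/(2D)$. Consider the polytope of all $\lambda\in\mathbb R^b$ with
$$0\le\lambda_i\le1,\qquad\sum_i\lambda_i\delta_i=0,\qquad\sum_i\lambda_i\|\delta_i\|=\rho\|\delta\|.$$
It contains $(\rho,\dots,\rho)$, so a vertex $\lambda$ maximizing $\sum_i\lambda_ic_i$ satisfies a). There are $\tau+1$ equations, so $F:=\{i\mid0<\lambda_i<1\}$ has at most $\beta$ elements. The rows $\hat z_i:=x_i+\lambda_i\delta_i$ form a distribution with $\|\hat z-x\|=\rho\|\delta\|\le k$. Its rows outside $F$ are integral.

Next, let $Q$ be the polytope of all distributions $z$ with $\lfloor\hat z_{ij}\rfloor\le z_{ij}\le\lceil\hat z_{ij}\rceil$ for all $i,j$ and $A_iz_i=A_i\hat z_i$ for all $i\in F$. It contains $\hat z$, and all its points satisfy b). Since $x$ is integral, no difference $z_{ij}-x_{ij}$ changes its sign on $Q$. Hence $\|z-x\|$ is affine on $Q$, and a vertex $z$ minimizing it satisfies c).

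Suppose that this vertex has $p$ fractional entries. The column sums are integers, so these entries lie in at most $p/2$ columns. They are strictly between their bounds and are subject to at most $r\beta+p/2$ independent equations. As $z$ is a vertex, $p\le r\beta+p/2$. This proves d). ∎

*Proof of Theorem 3.2.* Let $G:=\mathrm{val}(f)-\mathrm{val}(f^*)$ and $D:=d_{\rm flip}(f,f^*)$. If $D\le k$, then $G\le0$. If $k<2r\beta$, the claim follows from $G\le2LD$.

Otherwise, apply Lemma 3.3 with $c_i:=g_i(x_i)-g_i(x_i^*)$. By b), convexity, and a),
$$\sum_ig_i(z_i)\le\sum_i\bigl(g_i(x_i)-\lambda_ic_i\bigr)\le\mathrm{val}(f)-\frac{kG}{2D}.$$
Round each fractional entry of $z$ up or down so that the column sums are preserved. The resulting integral distribution $y$ has $\|y-z\|\le2r\beta\le k$, and thus $\|y-x\|\le2k$. By Observation 2.1, $y$ is reached from $f$ with at most $k$ flips. Since $f$ is $k$-optimal,
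$$\mathrm{val}(f)\le\sum_ig_i(y_i)\le\mathrm{val}(f)-\frac{kG}{2D}+2r\beta L.$$
This gives $G\le4r\beta LD/k$. ∎

## 4 Applications of the Guarantee

### 4.1 Vector Bin Packing

> **Vector Bin Packing**
> **Input:** A multiset of $n$ vectors from $\mathbb N_0^d$ and capacities $\omega_1,\dots,\omega_b\in\mathbb N_0^d$.
> **Goal:** Find a partition $f$ minimizing the overload $\mathrm{val}(f)=\sum_{i,j}\max\{0,\sum_{v\in f^{-1}(i)}v_j-\omega_{ij}\}$.

Here $\tau$ is the number of distinct vectors, and $q$ is their largest $\ell_1$-norm. The *served demand* of $f$ is $\sum_v\|v\|-\mathrm{val}(f)$.

**Theorem 4.1.** *Let $\varepsilon:=4\min\{d,\tau\}\,\beta/k$. Every $k$-optimal partition has overload at most $\mathrm{OPT}+\varepsilon qn$. Its served demand is at least $1-\varepsilon q$ times the maximum.*

*Proof.* Let $V$ be the $d\times\tau$ matrix of distinct vectors. The functions $g_i(u):=\sum_j\max\{0,(Vu)_j-\omega_{ij}\}$ show that the IBE is $(\min\{d,\tau\},q)$-convex. Theorem 3.2 gives the first statement.

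For the second, let $W$ be the maximum served demand. Insert the items of an optimal partition one by one into empty bins, skipping every item that would not increase the served demand. A skipped item uses only saturated dimensions. Hence the inserted items serve demand $W$, and there are at most $W$ of them. Leaving all other items where the $k$-optimal partition $f$ puts them gives an optimal partition within distance $W$ of $f$. Now apply Theorem 3.2. ∎

For 0/1 vectors, the search ends after at most $dn$ improvements. With the step algorithm of [7], it reaches overload at most $\mathrm{OPT}+\varepsilon qn$ in $(2\tau/\varepsilon)^{O(\tau)}|I|^{O(1)}$ time for every $0<\varepsilon\le1$, regardless of the start and of the improvements chosen.

### 4.2 Multi Knapsack

> **Multi Knapsack**
> **Input:** $b-1$ knapsacks with capacities, and $n$ items that have a nonnegative weight and a value for each knapsack.
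> **Goal:** Pack items within the capacities so that the total value is maximal.

Bin $b$ holds the unpacked items. Two items have the same type if all their weights and values agree.

**Theorem 4.2.** *If all values lie between $1$ and $\Delta$, then every $k$-optimal solution has value at least $(1-16\Delta\beta/k)\cdot\mathrm{OPT}$.*

*Proof.* Let $f$ be $k$-optimal and $f^*$ optimal. Let $G$ be the difference of their values and $D$ their flip distance. We may assume $D>k\ge8\beta$.

Apply Lemma 3.3 with $r=2$. The rows of $A_i$ are the weights and the values for knapsack $i$, and $c_i$ is the value of knapsack $i$ under $f^*$ minus its value under $f$. Set $A_b:=0$ and $c_b:=0$. By b), $z$ respects all capacities. By a) and b), its value exceeds that of $f$ by at least $kG/(2D)$.

Round down the knapsack rows of $z$, and add what is removed to row $b$. The result $y$ is integral and feasible, and the rounding loses value at most $4\beta\Delta$. Moreover, $\|y-x\|\le k+8\beta\le2k$. Local optimality gives $G\le8\beta\Delta D/k$. Every item on which $f$ and $f^*$ differ is packed by one of them, so $D\le2\,\mathrm{OPT}$. ∎

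### 4.3 Nash Social Welfare

> **Nash Social Welfare**
> **Input:** $b$ agents with additive utilities $u_1,\dots,u_b$ on $n$ items.
> **Goal:** Find an allocation $f$ maximizing $\mathrm{Nash}(f)=\prod_iu_i(f^{-1}(i))$.

Two items have the same type if no agent distinguishes them.

**Theorem 4.3.** *Let all item utilities lie between $1$ and $\Delta$, let $0<\varepsilon\le1$, and let $k\ge32\Delta^3\beta/\varepsilon^2$. Then every $k$-optimal allocation $f$ with $\mathrm{Nash}(f)>0$ satisfies $\mathrm{Nash}(f)^{1/b}\ge e^{-\varepsilon}\,\mathrm{OPT}^{1/b}$.*

*Proof.* Let $U_i$ and $U_i^*$ be the utilities of agent $i$ under $f$ and under an optimal allocation $f^*$. Set $G:=\sum_i\ln(U_i^*/U_i)$ and $s:=n/b$. We show $G\le\varepsilon b$.

**Case 1: $s\le4\Delta^2/\varepsilon$.** We may assume $D:=d_{\rm flip}(f,f^*)>k$. Apply Lemma 3.3 with $c_i:=\ln(U_i^*/U_i)$, where the rows of $A_i$ are $u_i$ and the all-ones vector. By b), every row of $z$ sums to at least $1$. By the integrality of bipartite flows, we can round the entries of $z$ up or down so that the column sums are preserved and the row sums remain at least $1$. The result $y$ satisfies $\|y-z\|\le4\beta\le k$.

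On nonnegative vectors $w$ with $\|w\|\ge1$, the function $\ln(u_i\cdot w)$ is concave and $\Delta$-Lipschitz. As in the proof of Theorem 3.2, we get $kG/(2D)\le4\beta\Delta$. Thus $G\le8\beta\Delta sb/k\le\varepsilon b$.

**Case 2: $s>4\Delta^2/\varepsilon$.** Giving an item $o$ of agent $i$ to another agent $j$ is not an improvement, so $(U_i-u_i(o))(U_j+u_j(o))\le U_iU_j$. This implies
$$(U_i-\Delta)\,u_j(o)\le u_i(o)\,U_j,$$
which also holds for $j=i$. Choosing an agent $i$ with at least $s$ items shows $U_j\ge(s-\Delta)/\Delta\ge2\Delta/\varepsilon$ for all $j$. Hence $U_i-\Delta\ge U_i/(1+\varepsilon)$ for all $i$, and so $u_j(o)/U_j\le(1+\varepsilon)\,u_i(o)/U_i$.

Sum this over all items $o$, with $i=f(o)$ and $j=f^*(o)$. We obtain $\sum_jU_j^*/U_j\le(1+\varepsilon)b$. Since $\ln\xi\le\xi-1$, it follows that $G\le\varepsilon b$. ∎

## 5 Lower Bounds for the Considered Local Search Problems

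### 5.1 Graph Problems and Nash Social Welfare

Few types alone do not make local optima good. For graphs, the types are the neighborhood classes. Part d) below is a two-type version of the observation in [5].

**Proposition 5.1.** *For all integers $k\ge1$ and $R\ge2$, there are instances with at most four types in which a $k$-optimal solution is worse than the optimum by a factor of at least*

a) *$5/4$ for Max Cut,*

b) *$2$ for Cluster Editing,*

c) *$R$ for Vertex Cover, and*

d) *$R$ for Nash Social Welfare with two agents.*

*Proof.* The number of uncut edges and the number of edits are sums of 0/1 costs over vertex pairs. Flipping $j$ vertices therefore increases the cost by at least the sum of the $j$ individual increases minus $j(j-1)$. So a solution is $k$-optimal if every single flip increases its cost by at least $k-1$. This condition holds in a) and b).

a) Take independent sets of sizes $2k,k,k,2k$, and join consecutive sets completely. Separating the two inner sets from the two outer sets cuts $4k^2$ of the $5k^2$ edges of this bipartite graph.

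b) Take cliques of sizes $k,2k,2k$, and join consecutive cliques completely. Splitting off the last clique costs $4k^2$, and splitting off the first costs $2k^2$.

c) Take the larger side of $K_{k,Rk}$. Removing one of its vertices requires adding all $k$ vertices of the other side.

d) Agent 2 holds $N:=k(R+1)$ items of utility $1$ to both agents. Agent 1 holds one special item, worth $N$ to agent 1 and $RN$ to agent 2. The Nash score is $N^2$, and it cannot increase while the special item stays. If that item moves, the score is at most $(k-1)(R+1)N<N^2$. Exchanging the two bundles gives $RN^2$. ∎

### 5.2 Multi Knapsack

**Theorem 5.2.** *For all $\tau\ge12$, $b\ge5$, $\Delta\ge155$, and $k\ge1$, there is an instance with at most $\tau$ types, at most $b$ bins, and values between $1$ and $\Delta$ that has a $k$-optimal solution of value $\bigl(1-\Omega(\min\{1,\Delta\beta/k\})\bigr)\cdot\mathrm{OPT}$.*

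*Proof.* **Construction.** Choose the largest $t\in\mathcal T$ with $2t+1\le b$ and $5t+2\le\tau$. Then $t=\Omega(\beta)$. Let $a:=\lfloor\Delta/155\rfloor$ and $M:=\lceil2k/t\rceil$.

For each $i\in[1,t]$, there is a knapsack $P_i$ of capacity $5M+5$ and a knapsack $Q_i$ of capacity $5$. There are $t$ large items, $tM$ small items, and one *link* $(i,g)$ for all $i\in[1,t]$ and $g\in[0,4]$. Their pairs (weight, value) are as follows.

| Item | In a knapsack $P$ | In a knapsack $Q$ |
|---|---|---|
| large | $(4M+5,\,124a)$ | $(5,\,120a)$ |
| small | $(1,\,1)$ | $(0,\,1)$ |
| link $(i,g)$ | $(M+1,\,31a)$ in $P_i$ | $(1,\,30a)$ in $Q_{\pi_g(i)}$ |

In every other knapsack, a link has value $1$ and is too heavy to fit. Initially, each $P_i$ holds one large item and $M$ small items, and each $Q_j$ holds its five links. The value is $t(274a+M)$. Putting the links into the knapsacks $P_i$ and the other items into the knapsacks $Q_j$ gives $t(275a+M)$. The relative loss is at least $a/(275a+M)=\Omega(\min\{1,\Delta t/k\})$.

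**Correctness.** Consider a feasible solution within distance $k$. The small items cannot contribute more than before, so we ignore their value. Let $A$ be the set of all $i$ such that $P_i$ holds five links. Each of these knapsacks has lost its $M$ small items, so $|A|\le t/2$. Each gains $31a$, and no other knapsack gains anything. For $j\in\Gamma(A)$, knapsack $Q_j$ lacks a link and loses at least $30a$. By Lemma 2.2, the total change is at most $31a|A|-30a|\Gamma(A)|\le0$. ∎

### 5.3 Vector Bin Packing

We now show that Theorem 4.1 is tight. We first fix some conventions for both constructions.

The name of a type also denotes the number of its items in the bin under consideration. A dimension is then a linear form in these numbers, together with a capacity for each bin. We give each dimension a positive rational *weight* that multiplies its overload. The *width* of a type is the weighted sum of its coefficients. To remove the weights, multiply them by a common denominator and replace each dimension by that many copies. This scales overloads and widths equally and creates no new entries. The largest width becomes $q$.

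An *equation* "form $=w$" is a dimension that has capacity $w$ in every bin and is filled exactly in every bin by the initial partition. The *defect* of a bin in a set of equations is the weighted sum of the values $|\text{form}-w|$. In every partition, the residuals of an equation sum to zero over the bins. Hence
$$\text{the overload caused by the equations is half of their total defect.}\tag{$*$}$$

The following gadget is a variant of the standard doubling chain for integer programs; see, for example, [8]. Fix an integer $B\ge1$ and an even integer $h\ge2$, and let $M:=(2B)^h$. Let $Z_0$ be a sum of types, let $K_0\ge1$ be an integer, and let $K_\ell:=(2B)^\ell K_0$. The *amplifier over $(Z_0,K_0)$* has two new types $z_\ell,z'_\ell$ for each $\ell\in[1,h]$. Writing $Z_\ell:=z_\ell+z'_\ell$, its equations are
$$z_\ell+BZ_{\ell-1}=BK_{\ell-1}\qquad\text{and}\qquad z'_\ell+BZ_{\ell-1}=BK_{\ell-1},$$
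each of weight $1/B$. The amplifier adds $2$ to the width of the types in $Z_0$. It gives width at most $1$ to $z_h$ and $z'_h$, and at most $3$ to its other types. For $B=1$, all coefficients are 0 or 1.

**Lemma 5.3.** *If $Z_0\in\{0,K_0\}$, the equations of the amplifier can be satisfied with $Z_h=MZ_0$, using at most $2MK_0-K_0$ items of the new types. Every bin with defect $E$ in the amplifier satisfies $|Z_h/K_h-Z_0/K_0|\le E/K_0$.*

*Proof.* For the first statement, let $z_\ell=z'_\ell$, let $Z_\ell/K_\ell$ alternate between $0$ and $1$, and use $\sum_{\ell=0}^hK_\ell\le2K_h$.

For the second, let $E_\ell$ be the defect in the two equations of level $\ell$. Adding them and dividing by $K_\ell\ge BK_0$ gives $|Z_\ell/K_\ell+Z_{\ell-1}/K_{\ell-1}-1|\le E_\ell/K_0$. Since $h$ is even, the alternating sum of the expressions inside the bars is $Z_h/K_h-Z_0/K_0$. ∎

Our first lower bound uses sparse vectors and capacities that depend on the bin.

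**Theorem 5.4.** *For all $\tau\ge20$, $b\ge4$, and $1\le k\le2^{\tau/10}$, there is an instance with at most $\tau$ types, at most $b$ bins, 0/1 vectors, $q=O(1)$, and $\mathrm{OPT}=0$ that has a $k$-optimal partition of overload $\Omega(\min\{1,\tau\beta/k\})\cdot qn$.*

*Proof.* **Intuition.** One expander forces $\Theta(\tau)$ types within a bin to act as a single switch. A second expander ensures that switching pays off only if $\Omega(\beta)$ bins switch together.

**Construction.** Let $m,t\in\mathcal T$ be largest with $m\le\tau/10$ and $t\le\min\{b/2,m\}$. Let $\psi_g$ and $\pi_g$ be the permutations from Lemma 2.2 on $[1,m]$ and $[1,t]$, respectively. Let $M\ge4$ be the least power of $4$ with $tmM\ge k$. Set $S:=mM$, $B:=1$, and $h:=\log_2M$. Since $M\le\max\{4,k\}$, we have $h\le\tau/10$.

The bins are $P_1,\dots,P_t,Q_1,\dots,Q_t$. The types are

- $u_p$ and $\bar u_p$ for $p\in[1,m]$,
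- the types of an amplifier over $(Z_0,m)$, where $Z_0:=\sum_pu_p$, and
- a *link* type $s_{i,g}$ for $i\in[1,t]$ and $g\in[0,4]$, whose *ends* are $P_i$ and $Q_{\pi_g(i)}$.

These are $2m+2h+5t\le\tau$ types. For each $g$, every bin is an end of exactly one link $s_{i,g}$. We add the following equations of weight $1$:
$$u_p+\bar u_{\psi_g(p)}=1\quad\text{for all }p,g,\tag{1}$$
$$Z_h+\sum_is_{i,g}=S\quad\text{for all }g.\tag{2}$$
Each link also has its own dimension of weight $1$, with capacity $S$ at its ends and capacity $0$ elsewhere. Finally, the form $Z_0$ is a dimension of weight $\eta:=1/16000$, with capacity $0$ in the bins $P_i$ and capacity $tm$ in the bins $Q_j$. All widths are at most $8$, so $q\le8/\eta$ after removing the weights.

A bin is *on* if it holds one item of each type $u_p$. It is *off* if it holds one item of each type $\bar u_p$ and $S$ items of each of its five links. In both cases, its only other items are the amplifier items from Lemma 5.3.

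In the initial partition $f$, all $P_i$ are on and all $Q_j$ are off. This defines the items of the instance, and we have $n\le9tS$ and $\mathrm{val}(f)=\eta tm$. Reversing all states uses the same items and gives overload $0$. Thus
$$\frac{\mathrm{val}(f)}{qn}\ge\frac{\eta}{72M}=\Omega(\min\{1,\tau\beta/k\}).$$

**Correctness.** Let $f'$ be within distance $k$ of $f$. For a bin $R$, let $E_R$ be its defect under $f'$ plus its overload in the link dimensions. Let $E:=\sum_RE_R$, and let $G$ be the total number of items of the types $u_p$ in the bins $Q_j$. By $(*)$,
$$\mathrm{val}(f')-\mathrm{val}(f)\ge E/2-\eta G.$$
It suffices to show $G\le8000E$.

*Step 1: Every bin is close to one of the two states.* Fix a bin $R$, and let $E'$ be its defect in (1). Call $p$ *faulty* if an equation (1) containing $u_p$ is violated. At most $E'$ indices are faulty. If neither $p$ nor $p':=\psi_g(p)$ is faulty, then $u_p=1-\bar u_{p'}=u_{p'}$.

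Split the non-faulty indices into two classes by the value $u_p\in\{0,1\}$, and let $\sigma_R$ be the value on the larger class. Every index outside the smaller class that is an image of it under some $\psi_g$ is faulty. By Lemma 2.2, the smaller class has at most $30E'$ elements. Every faulty $p$ satisfies $|u_p-\sigma_R|\le1+|u_p+\bar u_p-1|$. Hence $|Z_0-\sigma_Rm|\le32E'$.

Now apply Lemma 5.3 and (2), noting that the link items in $R$ that do not have $R$ as an end are counted in $E_R$. For each link $s$ with end $R$, we obtain
$$|Z_0-\sigma_Rm|\le32E_R\qquad\text{and}\qquad|s/S-(1-\sigma_R)|\le32E_R/m.\tag{3}$$

*Step 2: Expansion.* Call $R$ *good* if $E_R<m/96$. At most $96E/m$ bins are not good. Let $A$ be the set of all $i$ such that $P_i$ is good and $\sigma_{P_i}=0$. The number $G$ is the sum of $m-Z_0$ over the bins $P_i$. By (3),
$$G\le m|A|+96E+32E=m|A|+128E.$$

For $i\in A$, the bin $P_i$ has received more than $2S/3$ of the $S$ items of each of its five links. As $k\le tS$, this implies $|A|\le t/2$. By (3), it also implies that for every $j\in\Gamma(A)$, the bin $Q_j$ is not good or has $\sigma_{Q_j}=1$. Therefore $m|\Gamma(A)|\le G+128E$.

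Combining the two inequalities with Lemma 2.2 yields $m|A|/30\le256E$. Hence $G\le7808E$. ∎

In particular, exact optimality requires a radius exponential in $\tau$, even for sparse 0/1 vectors. We next turn to equal capacities.

**Theorem 5.5.** *For all $\tau\ge2500$, $b\ge2$, and $k\ge1$, there is an instance with at most $\tau$ types, at most $b$ bins, the same capacity vector for all bins, and $\mathrm{OPT}=0$ that has a $k$-optimal partition of overload $\Omega(\min\{1,\tau\beta/k\})\cdot qn$. If $k\le2^{\sqrt\tau}$, all vectors are 0/1 vectors.*

The proof uses a *selector*. This gadget forces a bin to hold about $S$ items of one of $t$ output types and almost none of the others. It thereby makes $S$ identical items behave like one indivisible item.

**Lemma 5.6.** *Let $N\ge2$ be a power of two, let $t\le N^2$, and let $S:=N^2M$, where $M=(2B)^h$ as above. There is a system of equations on at most $7N^2+4Nh$ types, among them output types $s_1,\dots,s_t$, with the following properties.*

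a) *All coefficients lie in $\{0,1,B\}$, and all widths are at most $3$.*

b) *For each $a\in[1,t]$, there is a collection $C_a$ of at most $7S$ items that satisfies all equations, contains $S$ items of type $s_a$, and contains no other output items.*

c) *For every bin with defect $E$, the vector $\mu:=(s_a/S)_a$ is within $\ell_1$-distance $17E/N^2$ of a unit vector $e_a$.*

*Proof.* **Construction.** Let $F:=\mathbb F_2^{\log_2N}$, and fix an injection $a\mapsto(a_1,a_2)$ from $[1,t]$ to $F\times F$. A *test* is a pair $\iota=(\kappa,j)\in\{1,2\}\times F$. Its outcome on $a$ is $\iota(a):=\langle a_\kappa,j\rangle\in\{0,1\}$. There are $2N$ tests, and any two distinct elements of $[1,t]$ have different outcomes in at least $N/2$ of them.

Besides the output types, we introduce types $y_{\kappa,\alpha,p}$ for $\kappa\in\{1,2\}$, $\alpha\in F$, and $p\in[1,N]$. Each test $\iota=(\kappa,j)$ has its own types $u_p,\bar u_p$ for $p\in[1,N]$, and its own amplifier over $(Z_0,N)$, where $Z_0:=\sum_pu_p$. With $Y_p:=\sum_{\alpha:\langle\alpha,j\rangle=0}y_{\kappa,\alpha,p}$, the test has the following equations of weight $1/N$:
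$$u_p+\bar u_{p'}=1\quad\text{for all }p,p',\tag{4}$$
$$Z_h+Y_p=MN\quad\text{for all }p,\tag{5}$$
$$\sum_pY_p+\sum_{a:\,\iota(a)=1}s_a=S.\tag{6}$$
One further equation, $\sum_as_a=S$, has weight $1$. The number of types is $t+2N^2+2N(2N+2h)\le7N^2+4Nh$.

**Property a).** The types $u_p$ have width $3$, and the types $\bar u_p$ have width $1$. The amplifier types have width at most $3$. The types $y_{\kappa,\alpha,p}$ have width at most $2$, and the output types at most $3$.

**Property b).** Set $s_a:=S$ and $y_{\kappa,a_\kappa,p}:=MN$ for all $\kappa$ and $p$. The other types of these two kinds are absent. In test $\iota$, set $u_p:=\iota(a)$ and $\bar u_p:=1-\iota(a)$, and fill the amplifier by Lemma 5.3. Then $Z_h=\iota(a)MN$ and $Y_p=(1-\iota(a))MN$, so all equations hold. The number of items is at most $S+2S+2N\cdot2MN=7S$.

**Property c).** Let $E_\iota$ be the defect in the equations of test $\iota$, including its amplifier. Let $E_0$ be the defect in the last equation. For a vector $\nu\in\mathbb R^t$, write $\nu(\iota):=\sum_{a:\iota(a)=1}\nu_a$.

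We first show that $\mu(\iota)$ is within $E_\iota/N$ of an integer. This follows by adding three estimates.

- By averaging, there is a $p'$ for which $\sum_p|u_p+\bar u_{p'}-1|$ is at most the defect in (4). So $Z_0/N$ differs from the integer $1-\bar u_{p'}$ by at most $1/N$ times that defect.
- By Lemma 5.3, $Z_h/(MN)$ differs from $Z_0/N$ by at most $1/N$ times the defect in the amplifier.
- The residuals of (5), minus the residual of (6), sum to $NZ_h-S\mu(\iota)$. So $\mu(\iota)$ differs from $Z_h/(MN)$ by at most $N/S\le1/N$ times the defect in (5) and (6).

Now let $\nu:=\mu/\|\mu\|$, or let $\nu$ be any probability vector if $\mu=0$. Then $\|\mu-\nu\|=E_0/S\le E_0/N^2$. For $0\le\xi\le1$, the product $\xi(1-\xi)$ is at most the distance from $\xi$ to the nearest integer. Hence
$$\sum_\iota\nu(\iota)(1-\nu(\iota))\le\sum_\iota\Bigl(\frac{E_\iota}N+\frac{E_0}{N^2}\Bigr)\le\frac{2E}N.$$
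On the other hand, any two elements are separated by at least $N/2$ tests, so
$$\sum_\iota\nu(\iota)(1-\nu(\iota))\ge\frac N2\sum_{a<a'}\nu_a\nu_{a'}=\frac N4\Bigl(1-\sum_a\nu_a^2\Bigr)\ge\frac N4\bigl(1-\max_a\nu_a\bigr).$$
For a maximizing $a$, we get $\|\nu-e_a\|=2(1-\nu_a)\le16E/N^2$. Thus $\|\mu-e_a\|\le17E/N^2$. ∎

*Proof of Theorem 5.5.* **Intuition.** Every bin selects five groups of $S$ items. The first group acts as the name of the bin. The other four can match this name in two ways, an old one that is slightly overloaded and a new one that is not. By expansion, changing only a few bins to the new way creates too many mismatches.

**Construction.** Let $N$ be the largest power of two with $N\le\sqrt\tau/25$, and let $t\in\mathcal T$ be largest with $t\le\min\{b,N^2\}$. Then $tN^2=\Theta(\tau\beta)$. Let $M\ge4$ be the least power of $4$ with $tN^2M\ge8k$, and let $S:=N^2M$. Since $tN^2\ge8$, we have $M\le4k$.

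If $k\le2^{\sqrt\tau}$, set $B:=1$ and $h:=\log_2M$. Otherwise, set $B:=\sqrt M/2$ and $h:=2$. In both cases $h\le\sqrt\tau+2\le1.04\sqrt\tau$.

There are $t$ bins. We take five disjoint copies of the selector, indexed by $g\in[0,4]$, with output types $s_{g,a}$. They have at most $35N^2+20Nh\le\tau$ types in total. The items are the collections $C_1,\dots,C_t$ of all five copies, so $n\le35tS$. The initial partition $f$ puts the five collections $C_i$ into bin $i$.

For $i\in[1,t]$, define
$$O_i:=\{(g,i)\mid g\in[1,4]\}\qquad\text{and}\qquad O_i^*:=\{(g,\pi_g(i))\mid g\in[1,4]\}.$$
By Lemma 2.2, $O_i\ne O_i^*$. For every set $R\subseteq[1,4]\times[1,t]$, we add two dimensions that have capacity $4S$ in every bin. Their forms are
$$\sum_{(g,a)\in R}s_{g,a}+\sum_{i:\,O_i\not\subseteq R,\ O_i^*\not\subseteq R}s_{0,i}\qquad\text{and}\qquad\sum_{(g,a)\in R}s_{g,a}+\sum_{i:\,O_i^*\not\subseteq R}s_{0,i}.$$
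With $\theta:=N^2/68$, the first has weight $\theta/(2^{4t}S)$, and the second has $1/128$ times this weight. All widths are now at most $4$.

**The cost of a bin.** The *profile* of a bin is $\mu:=(s_{g,a}/S)_{g,a}$. Write its overload in the added dimensions as $\theta\,\Psi(\mu)$. The function $\Psi$ is nonnegative and $2$-Lipschitz in the $\ell_1$-norm.

A profile is *pure* if it consists of one unit vector for each $g$. We write a pure profile as $(i,T)$, where $i$ is the element chosen for $g=0$ and $T$ is the set of the other four chosen pairs $(g,a)$. For a uniformly random set $R$,
$$\Psi(i,T)=\Pr[T\subseteq R,\ O_i\not\subseteq R,\ O_i^*\not\subseteq R]+\tfrac1{128}\Pr[T\subseteq R,\ O_i^*\not\subseteq R].$$
Consequently $\Psi(i,T)\le1$ for all pure profiles, and
$$\Psi(i,O_i^*)=0,\qquad2^{-12}\le\Psi(i,O_i)\le2^{-11},\qquad\Psi(i,T)\ge2^{-6}\ \text{ for }T\notin\{O_i,O_i^*\}.\tag{7}$$

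Giving bin $i$ the collection $C_{\pi_g(i)}$ of each copy $g$ yields overload $0$. In contrast, $\mathrm{val}(f)=\theta\sum_i\Psi(i,O_i)\ge2^{-12}\theta t$. Hence
$$\frac{\mathrm{val}(f)}{qn}\ge\frac{2^{-12}\theta t}{4\cdot35tS}\ge\frac{2^{-26}}M=\Omega(\min\{1,\tau\beta/k\}).$$

**Correctness.** It remains to show that $f$ is $k$-optimal. We first consider pure profiles.

**Claim 5.7.** *Let $(1,T_1),\dots,(t,T_t)$ be pure profiles with pairwise disjoint sets $T_i$. If $A:=\{i\mid T_i=O_i^*\}$ has at most $t/2$ elements, then $\sum_i\Psi(i,T_i)\ge\sum_i\Psi(i,O_i)$.*

*Proof of the claim.* Let $j\in\Gamma(A)\setminus A$, say $j=\pi_g(i)$ with $i\in A$ and $g\ge1$. Then $(g,j)\in T_i$, so $T_j\ne O_j$. Also $T_j\ne O_j^*$, because $j\notin A$. By (7), the term of $j$ increases by at least $2^{-6}-2^{-11}=31\cdot2^{-11}$. There are at least $|A|/30$ such indices. The only terms that decrease are those of $A$, each by at most $2^{-11}$. ◁

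Now let $f'$ be within distance $k$ of $f$. Let $\mu_i$ be the profile of bin $i$ under $f'$, and let $\delta_i$ be its distance to a nearest pure profile. By Lemma 5.6 c), bin $i$ has defect at least $N^2\delta_i/17=4\theta\delta_i$. By $(*)$,
$$\mathrm{val}(f')\ge\theta\sum_i\bigl(\Psi(\mu_i)+2\delta_i\bigr).\tag{8}$$

Call bin $i$ *good* if $\delta_i<1/2$, and in this case let $\tilde\mu_i$ be its nearest pure profile. A good bin holds more than half of the $S$ items of each output type that it chooses. So no output type is chosen by two good bins. We can therefore give pure profiles $\tilde\mu_i$ to the remaining bins such that every output type is chosen exactly once.

Every bin satisfies $\Psi(\tilde\mu_i)\le\Psi(\mu_i)+2\delta_i$. For good bins this is the Lipschitz bound, and for the others it follows from $\Psi(\tilde\mu_i)\le1\le2\delta_i$.

Between $f$ and $f'$, the profiles change by at most $2k/S\le t/4$ in total. So at least $t/2$ of them change by less than $1/2$. Distinct pure profiles have distance at least $2$, so each of these bins is good and has $\tilde\mu_i=(i,O_i)$. After ordering the profiles $\tilde\mu_i$ by their first component, Claim 5.7 applies. Together with (8), it gives
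$$\mathrm{val}(f')\ge\theta\sum_i\Psi(\tilde\mu_i)\ge\theta\sum_i\Psi(i,O_i)=\mathrm{val}(f).\qquad∎$$

We can now state the locality gap for the whole range of parameters.

**Corollary 5.8.** *Let $\gamma(\tau,b,k)$ be the supremum of $(\mathrm{val}(f)-\mathrm{OPT})/(qn)$ over all $k$-optimal partitions $f$ of Vector Bin Packing instances with at most $\tau$ types and at most $b$ bins. For all $\tau,b\ge2$ and $k\ge1$,*
$$\gamma(\tau,b,k)=\Theta\Bigl(\min\Bigl\{1,\ \frac{\tau\cdot\min\{b,\tau\}}k\Bigr\}\Bigr),$$
*where the hidden constants are absolute.*

*Proof.* The upper bound follows from Theorem 4.1 and $\mathrm{val}(f)\le qn$. For $\tau\ge2500$, the lower bound is Theorem 5.5.

For smaller $\tau$, it suffices to show $\gamma(2,2,k)=\Omega(1/k)$. Put $2k$ copies of $(1,0)$ into a bin of capacity $(2k,k)$, and put the vector $(2k,k)$ into a bin of capacity $(2k,0)$. The overload is $k$, and exchanging the contents of the bins gives $0$. Any improvement must move the large vector. With at most $k$ flips, it then meets at least $k+1$ small vectors, which causes overload at least $k+1$. Hence $\gamma(2,2,k)\ge k/(3k(2k+1))\ge1/(9k)$. ∎

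## 6 Discussion

The number of types was introduced in [7] to make large flip neighborhoods searchable. We showed that, for the packing problems in that framework, it also determines how large the neighborhood has to be. With many bins, the required radius is quadratic in $\tau$ for Vector Bin Packing and linear in $\tau$ for Multi Knapsack with bounded values. In the upper bounds, one factor $\tau$ counts the bins that must be rounded. The other counts the linear forms on which a bin depends, and a knapsack has only two.

Several questions remain open. Our lower bounds cover sparse 0/1 vectors and equal capacities separately, and the instances of Theorem 5.5 have very large $q$ and $d$. The production planning instances of [7] have both properties. Does a subquadratic radius suffice for them? It would also be interesting to know whether the factor $\min\{d,\tau\}$ in Theorem 4.1 is tight when $d$ is much smaller than $\tau$. We have no matching lower bound for Theorem 4.3, and its proof does not allow zero utilities. Finally, the constants in our lower bounds are far from those in the upper bounds, and narrowing this gap would help in choosing $k$ in practice.
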